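# Reaching Factor 2 in the Model-Agnostic Approximation of Proper Constrained Forest Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

*Constrained Forest Problems* (CFPs) with proper forest functions include Steiner Forest, Point-to-Point Connection, and Facility Placement and Connection. Coupette, Montaseri, and Lenzen reduced their $(2+\varepsilon)$-approximation to $\tilde O(\varepsilon^{-1})$ calls to four subroutines: approximate shortest paths, minimum spanning trees, root-path selection, and evaluation of the forest function. We present the *shell-refund algorithm*. For polynomially bounded integer costs, it achieves ratio $2+\varepsilon$ in expectation with $O(\log^4 n)$ calls, regardless of $\varepsilon$. With exact distances, its expected ratio is $2$. A deterministic variant keeps the factor $\varepsilon^{-1}$ only on the spanning-tree and evaluation calls. We derive three consequences.

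1. For the three problems above, the dependence on $\varepsilon$ drops from $\varepsilon^{-3}$ to $\varepsilon^{-2}$ in Congest, PRAM, and Multi-Pass Streaming.
2. If the forest function can be evaluated in NC, the Goemans–Williamson ratio $2-2/t$ for $t$ terminals is achievable in NC.
3. Steiner Forest with $k$ input components has an expected $2$-approximation in $\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5}+k)$ Congest rounds, where $D$ is the hop diameter.

We also show that the constant $2$ is optimal for reductions of this kind. With black-box access to the forest function, expected ratio $2-\gamma$ requires $\Omega(n)$ evaluation calls for every constant $\gamma>0$.

## 1 Introduction

A standard way to parallelize a primal-dual algorithm is to treat events at nearly the same time as simultaneous. Grouping times into powers of $1+\varepsilon$ leaves only $O(\varepsilon^{-1}\log n)$ steps. This has two drawbacks: the approximation ratio is worse than that of the sequential algorithm, and the number of steps grows as one tries to close the gap.

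Constrained Forest Problems are a case in point. Here, a function $f\colon 2^V\to\{0,1\}$ marks the cuts of a weighted graph that a solution must cross. In Steiner Forest (SF), for example, these are the cuts that split one of $k$ given input components. For every *proper* $f$ with $t$ terminals, the moat-growing algorithm of Goemans and Williamson [GW95], which generalizes that of Agrawal, Klein, and Ravi [AKR95], has ratio $2-2/t$. It reevaluates $f$ after each of up to $n-1$ merges.

Building on the work of Lenzen and Patt-Shamir [LP14], Coupette, Montaseri, and Lenzen [CML24] reevaluate $f$ only at geometrically spaced times. Their main theorem gives a $(2+\varepsilon)$-approximation at complexity
$$\tilde O\big((\mathrm{aSSSP}+\mathrm{MST}+\mathrm{RPS}+\mathrm{FFE})\,\varepsilon^{-1}\big).$$
The four terms stand for approximate Set-Source Shortest Paths, Minimum Spanning Tree, Root-Path Selection, and Forest-Function Evaluation. The result is *model-agnostic*: it applies wherever these subroutines can be implemented.

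### Beyond Batched Moat Growing

Since then, the factor $2$ has been broken for SF in the sequential setting [AGH+25, GT25]. These algorithms read the demand pairs explicitly and use local search or submodular maximization. For general proper functions and few subroutine calls, the bound of [CML24] is the best we know of. This leaves two questions. Is the factor $\varepsilon^{-1}$ necessary? And what is the best ratio achievable with polylogarithmically many calls?

### Our Contributions in Brief

We answer both questions for expected approximation ratios, and we improve the deterministic bound as well.

**Model-Agnostic Algorithm for CFPs.** Our algorithm uses coarse batches and compensates for the resulting error across logarithmically many runs.

**Theorem 1 (Model-Agnostic Complexity of Proper CFPs).** *Consider a connected graph with polynomially bounded positive integer costs, a proper forest function, and $0\le\varepsilon\le1$. Let aSSSP refer to $(1+\Theta(\varepsilon/\log^3 n))$-approximate distances, which are exact if $\varepsilon=0$. Up to bookkeeping operations, the following hold.*

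*(a) A randomized algorithm computes a feasible forest of expected cost at most $(2+\varepsilon)\mathrm{OPT}$ with $O(\log^4 n)$ subroutine calls, i.e., at complexity*
$$\tilde O(\mathrm{aSSSP}+\mathrm{MST}+\mathrm{RPS}+\mathrm{FFE}).$$

*(b) For $\varepsilon>0$, a deterministic algorithm computes a $(2+\varepsilon)$-approximation at complexity*
$$\tilde O\big(\mathrm{aSSSP}+\mathrm{RPS}+(\mathrm{MST}+\mathrm{FFE})\,\varepsilon^{-1}\big).$$

*(c) With exact distances, a deterministic algorithm computes a $(2-2/t)$-approximation in $\tilde O(1)$ stages, each consisting of polynomially many independent calls.*

Our distances must be more accurate than those in [CML24] by a polylogarithmic factor, which $\tilde O$ absorbs in all implementations below. In these implementations, aSSSP is the only subroutine whose cost depends on $\varepsilon$. Hence part (b) already improves the bounds of [CML24] for SF, Point-to-Point Connection (PPC), and Facility Placement and Connection (FPC) in all three models.

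**Table 1.** Complexity of $(2+\varepsilon)$-approximation, up to polylogarithmic factors. Here $T^*=\min\{T^{PA}n^{o(1)},\sqrt n+D\}$, where $T^{PA}$ is the time for Partwise Aggregation. SF is specified by input components.

| Model | Problem | [CML24] | This work |
|---|---|---|---|
| Congest (rounds) | SF | $\varepsilon^{-3}T^*+\varepsilon^{-1}k$ | $\varepsilon^{-2}T^*+\varepsilon^{-1}k$ |
| | SF, expected ratio | $\varepsilon^{-3}T^*+\varepsilon^{-1}k$ | $\varepsilon^{-2}T^*+k$ |
| | PPC, FPC | $\varepsilon^{-3}T^*$ | $\varepsilon^{-2}T^*$ |
| PRAM (work, depth) | SF, PPC, FPC | $\varepsilon^{-3}m,\ \varepsilon^{-3}$ | $\varepsilon^{-2}m,\ \varepsilon^{-2}$ |
| Streaming (passes, space) | SF, PPC, FPC | $\varepsilon^{-3},\ n$ | $\varepsilon^{-2},\ n$ |

With exact distances, we also obtain an expected $2$-approximation in Congest (Corollary 2) and a $(2-2/t)$-approximation in NC (Corollary 3).

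**Optimality of the Factor 2.** No reduction to the same subroutines achieves a smaller constant with few calls.

**Theorem 2 (Evaluation Lower Bound).** *Consider a possibly randomized algorithm that accesses $f$ only through at most $R$ calls to FFE and always returns a feasible solution. For every even $n$, there is an SF instance on $n$ nodes with unit costs on which its expected cost is at least $\big(2-44(R+1)/n\big)\mathrm{OPT}$.*

**Structure.** Section 2 fixes our definitions, Section 3 explains the ideas, and Section 4 lists open questions. The Appendix contains all proofs, the model-specific results, and further related work.

## 2 Preliminaries

**Basic Notation.** The graph $G=(V,E)$ is connected and has $n$ nodes, $m$ edges, and hop diameter $D$. Input costs lie in $\{1,\dots,W\}$ with $W=n^{O(1)}$. Intermediate costs may be zero. For vectors $c,x\in\mathbb R^E$ and $F\subseteq E$, we write $c(x)=\sum_e c(e)x(e)$ and $c(F)=\sum_{e\in F}c(e)$. The set of edges leaving $S\subseteq V$ is $\delta(S)$, and $\chi^{\delta(S)}$ is its indicator vector. For a number $y$, let $y^+=\max\{y,0\}$ and $\bar y=(y-1)^+$. The notation $\tilde O$ hides factors polylogarithmic in $n$.

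**Constrained Forest Problems.** A function $f\colon2^V\to\{0,1\}$ is *proper* if $f(V)=0$, $f(S)=f(V\setminus S)$ for all $S$, and every disjoint union of sets of value $0$ has value $0$. We call $S$ *active* if $f(S)=1$ and *inactive* otherwise. We use two consequences of the definition.

- **(P1)** Every partition of an active set has an active part.
- **(P2)** If $X\subseteq S$ and both are inactive, then $S\setminus X$ is inactive. Indeed, its complement is the disjoint union of $X$ and $V\setminus S$.

An edge set $F$ is *feasible* if it meets $\delta(S)$ for every active $S$. Equivalently, all components of $(V,F)$ are inactive. The minimum cost of a feasible set is $\mathrm{OPT}$, and
$$\mathrm{LP}(c)=\min\{c(x)\mid x\in[0,1]^E,\ x(\delta(S))\ge f(S)\text{ for all }S\subseteq V\}.$$
A *terminal* is a node $v$ with $f(\{v\})=1$. We assume $f\not\equiv0$, so there are $t\ge2$ terminals. For the input costs, $1\le\mathrm{LP}(c)\le\mathrm{OPT}\le nW$.

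**Specific CFPs.** In SF, a set is active if it splits an input component. In PPC, we are given equally many sources and targets, and a set is active if it contains different numbers of each. FPC is the Steiner Tree problem on a set of clients and one added *virtual node*, whose edges carry the costs of opening facilities.

**Subroutines.** We use the building blocks of [CML24], always on polynomially bounded nonnegative integer costs.

- *aSSSP* with accuracy $\eta$ returns a spanning forest rooted at a given source set. Each node learns its parent and the cost of its root path, which is at most $1+\eta$ times its distance from the sources. As in the implementations of [CML24], the source may be a virtual node with weighted edges to $V$.
- *MST* returns a minimum spanning tree. We also use it to compute spanning forests of subgraphs and to label their components.
- *RPS* takes a rooted forest with marked nodes and returns the union of their root paths.
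- *FFE* takes a partition of $V$ into connected sets and evaluates $f$ on every part.

*Bookkeeping* means local arithmetic at nodes and edges, together with sums and minima over the parts of a partition into connected sets.

## 3 Technical Overview

**Where the Loss Comes From.** In moat growing, each active cluster of nodes (a *moat*) uniformly consumes the cost of its outgoing edges. The final forest costs at most twice the total growth, and the growth of active moats is a lower bound on $\mathrm{LP}$. If $f$ is evaluated only between phases, a moat can become inactive during a phase and keep growing. We call such a moat *idle*. Its growth increases the cost bound but not the lower bound. Short phases limit this loss, which explains the factor $\varepsilon^{-1}$ in [CML24].

**Model-Agnostic Algorithm.** We use only $O(\log^2 n)$ phases and treat an entire run as one step of a local-ratio algorithm [BE85, Bar00]. There are three ingredients.

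(A) *Partial Subtraction with Refunds.* We subtract a fraction of the consumed cost from each edge and refund the shells grown by idle moats. This yields new costs whose LP value is smaller by a constant factor, up to a negligible additive term. We recurse on these costs, and $O(\log n)$ iterations suffice.

(B) *Lifting at a Deferred Cutoff.* Given the forest $F'$ returned by the recursion, we rebuild it using the moats at some cutoff time. We try $O(\log n)$ cutoffs and keep the cheapest result. The subtracted fractions are chosen to match the average over these cutoffs, so one recursive call serves all of them.

(C) *Paying for Idle Moats with Components.* If $F'$ crosses an idle moat twice, the refund on the crossing edges pays for the idle growth. If it crosses once, the crossing edge can be deleted. If it does not cross, the moat contains a separate component of $F'$. A forest with more components has fewer edges, so rebuilding at an earlier cutoff saves cost. We show that these savings cover all idle growth, again up to a negligible term. This is the main step of the analysis.

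**Finding the Idle Moats.** Evaluating $f$ on every moat would take too many calls. However, the argument in (C) works for any choice of refunded idle moats. We can therefore inspect one random time per phase and scale up the refund, which is correct in expectation. Inspecting $q$ evenly spaced times instead gives a deterministic error of $O(1/q)$ and requires no additional distance computations.

**Approximate Distances.** We use the smoothing technique of Rozhoň, Haeupler, Martinsson, Grunau, and Zuzic [RHM+23], which turns approximate distances into exact distances for slightly larger costs. The rest of the analysis can then assume exact distances.

**The Barrier at 2.** Let the demands be a random perfect matching in a complete graph with unit costs. Beating a spanning tree by a constant factor requires finding linearly many inactive components. We show that $R$ calls to FFE yield only $O(R+1)$ of them in expectation.

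## 4 Discussion

Theorems 1(a) and 2 identify $2$ as the best constant expected ratio achievable with polylogarithmically many calls to the four subroutines, given exact distances. Several questions remain.

(Q1) The guarantee in Theorem 1(a) holds only in expectation, and Theorem 1(b) still makes $\tilde O(\varepsilon^{-1})$ evaluation calls. **Do polylogarithmically many calls suffice deterministically, or with high probability?**

(Q2) Our NC algorithm has large polynomial work. **Is ratio $2$ achievable with near-linear work and polylogarithmic depth?**

(Q3) Theorem 2 does not apply if $f$ is given explicitly. **Which additional access to $f$ permits a model-agnostic ratio below $2$?**

# Appendix

Appendix A collects our notation, and Appendix B proves Theorem 1. Appendices C, D, and E treat the distributed, parallel, and streaming settings. Appendix F proves Theorem 2, and Appendix G discusses further related work.

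## A Notation

| Symbol | Meaning |
|---|---|
| $L$, $J=L^2$ | Number of cutoffs, number of phases |
| $\tau_i$, $\Delta_i$ | Start time and length of phase $i$ |
| $w_\tau$, $E_\tau$ | Residual costs and tight edges at time $\tau$ |
| $a(\tau)$, $g(\tau)$ | Numbers of active and growing moats, with $a_i=a(\tau_i)$ |
| $r_i$, $z_i$ | Cost consumed and cost refunded in phase $i$ |
| $P_i$ | Fraction of cutoffs after phase $i$ |
| $\kappa_j(H)$ | Number of components of $H\cup E_{\tau_j}$ containing an active moat |

## B Model-Agnostic Algorithm

### B.1 Specification

The algorithm has an accuracy parameter $\beta$ and a parameter $q$, which is a power of two. It runs in one of two modes. In the randomized *sampling mode*, $q=1$ and we set $\theta=0$. In the deterministic *grid mode*, we set $\theta=4/q$. The integers $\Lambda=n^{O(1)}$ and $K,L=O(\log n)$ are fixed in Appendix B.6.

> **Algorithm 1: Shell-Refund Algorithm.**
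>
> 1. Set $c_0=\Lambda c$.
> 2. For $\rho=0,\dots,K$:
>    - Run the growth process (B.2) on $c_\rho$ using approximate distances. This yields an exact run for slightly larger costs $\hat c_\rho$ (B.5).
>    - If $\rho<K$, compute the refunded costs $\hat c_\rho'$ of this run (B.3), and set $c_{\rho+1}=\lfloor\hat c_\rho'\rfloor$.
> 3. Set $F_K=\mathrm{Rebuild}(\emptyset,J)$, using run $K$ (B.2).
> 4. For $\rho=K-1,\dots,0$, set $F_\rho=\mathrm{Lift}(F_{\rho+1})$, using run $\rho$ (B.4).
> 5. Return $F_0$.

**Theorem 3.** *Let $0<\beta\le1/40$, and let $1/\beta$ and $q$ be polynomially bounded. Algorithm 1 returns a feasible forest $F_0$ with*
$$\mathbb E[c(F_0)]\le2\Big(1-\frac1t+\theta\Big)(1+10\beta)\,\mathrm{LP}(c)+n^{-2}.$$
*It makes $O(\log^4 n)$ calls to the four subroutines, with aSSSP accuracy $\Theta(\beta/\log^3 n)$, and $O(q\log^3 n)$ further calls to MST and FFE. It uses $\tilde O(q)$ bookkeeping operations. All operations can be arranged in $\tilde O(1)$ stages, within which they are independent.*

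In Appendices B.2–B.4, we analyze one run with exact distances. There, $L\ge2$, and $c$ is any nonnegative integer cost vector with $\mathrm{LP}(c)<2^{L/2}$.

### B.2 Growing Moats and Rebuilding Forests

There are $J=L^2$ phases. Phase $i\in\{0,\dots,J-1\}$ is the time interval $[\tau_i,\tau_{i+1})$, where
$$\tau_0=0,\qquad\tau_{i+1}=\tau_i+\Delta_i,\qquad\Delta_i=q\,2^{\lfloor i/L\rfloor}.$$
We maintain residual costs $w_\tau$, starting from $w_0=c$. The edges with $w_\tau(e)=0$ are *tight* and form the set $E_\tau$. The components of $(V,E_\tau)$ are the *$\tau$-moats*.

Let $d_i(v)$ be the distance under $w_{\tau_i}$ from the active $\tau_i$-moats to $v$, or $\infty$ if there are none. For $0\le s\le\Delta_i$, define
$$w_{\tau_i+s}(uv)=\Big(w_{\tau_i}(uv)-(s-d_i(u))^+-(s-d_i(v))^+\Big)^+.\tag{1}$$
Residual costs at phase boundaries are integers. The cost consumed in phase $i$ is $r_i=w_{\tau_i}-w_{\tau_{i+1}}$.

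During phase $i$, a moat is *growing* if it contains an active $\tau_i$-moat. It is *idle* if it is growing and inactive. Let $g(\tau)$ and $a(\tau)$ count the growing and the active $\tau$-moats, and put $a_i=a(\tau_i)$.

**Lemma 1.** *Let $\tau$ be a time in phase $i$.*

*(i) A node $v$ lies in a growing moat if and only if $d_i(v)\le\tau-\tau_i$. Every non-growing moat is an inactive $\tau_i$-moat. Moats change only at multiples of $1/2$.*

*(ii) Active moats are growing. The function $a$ is nonincreasing and at most $t$. Within the phase, $g$ is nonincreasing and starts at $a_i$.*

*(iii) A non-tight edge loses residual cost at a rate equal to the number of its endpoints in growing moats. In particular, for $x\ge0$,*
$$r_i(x)\ge\int_{\tau_i}^{\tau_{i+1}}\sum_{M\text{ growing at }\tau}x(\delta(M))\,d\tau.\tag{2}$$

*Proof.* We have $|d_i(u)-d_i(v)|\le w_{\tau_i}(uv)$, so $d_i$ is constant on each $\tau_i$-moat. By (1), an edge that is not yet tight becomes tight when $s$ reaches
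$$\tfrac12\big(w_{\tau_i}(uv)+d_i(u)+d_i(v)\big).$$
This value is at least $\max\{d_i(u),d_i(v)\}$, with equality for edges on shortest paths from the active moats. This gives (i). Statement (ii) follows from (P1), since moats only merge. Statement (iii) follows from (1) and (i), since edges between distinct moats are not tight. ∎

For $H\subseteq E$, call a component of $(V,H\cup E_{\tau_j})$ *live at level $j$* if it contains an active $\tau_j$-moat. Let $\kappa_j(H)$ be the number of such components. The next lemma is the degree argument of [GW95], applied to a prefix of the run and keeping the term that counts components.

**Lemma 2 (Rebuilding).** *Let $0\le j\le J$, and suppose that $H\cup E_{\tau_j}$ is feasible. With $O(J)$ calls to MST, aSSSP, and RPS, we can compute a feasible forest $F=\mathrm{Rebuild}(H,j)$ such that*
$$\sum_{M\text{ growing at }\tau}|F\cap\delta(M)|\le2\bar g(\tau)-2\bar\kappa_j(H)\qquad\text{for all }\tau<\tau_j,\tag{3}$$
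$$c(F)\le w_{\tau_j}(H)+2\int_0^{\tau_j}\bar g(\tau)\,d\tau-2\tau_j\bar\kappa_j(H).\tag{4}$$

*Proof.* Compute a minimum spanning forest of $H\cup E_{\tau_j}$, where each edge of $E_{\tau_j}$ is weighted by the time at which it became tight, and all other edges have weight $\tau_j+1$. This forest is feasible. For every $\tau\le\tau_j$, its edges in $E_\tau$ span each $\tau$-moat, so its other edges form a forest on the $\tau$-moats.

Now perform the following step for $i=j,j-1,\dots,0$. Keep an edge of the current forest if it lies in $E_{\tau_i}$ or on a path between two nodes of active $\tau_i$-moats, and delete all other edges. Let $F$ be the final forest.

To implement a step, mark the nodes of active $\tau_i$-moats and choose a marked root in every tree that has one. Orient these trees by an aSSSP call with cost $0$ on forest edges and $1$ elsewhere, and call RPS.

*Feasibility.* Step $i$ splits each tree into inactive $\tau_i$-moats and at most one further piece. That piece is inactive by (P2).

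*Edges outside $E_{\tau_i}$ that survive step $i$ belong to $F$.* After step $i$, such an edge has an entire active $\tau_i$-moat on each side. By (P1), each of these contains an active $\tau_{i-1}$-moat, so the edge survives step $i-1$. It also lies outside $E_{\tau_{i-1}}$, and the claim follows by induction.

*Proof of (3).* Let $\tau$ lie in phase $i<j$. If $g(\tau)=0$, then $\kappa_j(H)=0$ and both sides vanish. Otherwise, consider the forest that $F$ induces on the $\tau$-moats.

Let $M$ be a non-growing moat, and hence an inactive $\tau_i$-moat. After step $i$, any edge of $F\cap\delta(M)$ lies on a path with both ends outside $M$. This path has a second edge in $\delta(M)$, which belongs to $F$ by the preceding claim. So no non-growing moat is a leaf. In a tree with $h\ge1$ growing moats, the degrees of the growing moats therefore sum to at most $2h-2$.

Each tree lies within a component of $H\cup E_{\tau_j}$, and by (P1), each live component contains an active $\tau$-moat. Hence at least $\max\{1,\kappa_j(H)\}=1+\bar\kappa_j(H)$ trees contain a growing moat. Summing over these trees gives (3).

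*Proof of (4).* Before time $\tau_j$, every non-tight edge of $F$ joins distinct moats. By Lemma 1(iii), $c(F)-w_{\tau_j}(F)$ thus equals the integral of the left side of (3) over $[0,\tau_j)$. Finally, $w_{\tau_j}(F)\le w_{\tau_j}(H)$ because $F\subseteq H\cup E_{\tau_j}$. ∎

The *cutoffs* are the indices $L,2L,\dots,L^2$. The fraction of cutoffs larger than $i$ is
$$P_i=1-\lfloor i/L\rfloor/L.$$
We bound the total growth from above and below using
$$A=\sum_{i<J}\Delta_ia_i\qquad\text{and}\qquad Y=\sum_{i<J}\Delta_ia_{i+1}.$$

**Lemma 3.** *We have $Y\le\mathrm{LP}(c)$ and $A\le nq+2Y$. If $a_{i+1}>0$, then $P_i\ge1/2$. Moreover, $a_J=0$, and $F^\circ=\mathrm{Rebuild}(\emptyset,J)$ satisfies $\mathrm{LP}(c)\le c(F^\circ)\le2A$.*

*Proof.* At least $a_{i+1}$ moats are active throughout phase $i$. By (2), every LP solution $x$ therefore satisfies $c(x)\ge\sum_ir_i(x)\ge Y$. The bound on $A$ follows from $\Delta_0a_0\le nq$ and $\Delta_i\le2\Delta_{i-1}$.

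If $a_{i+1}>0$, then $\Delta_i\le Y<2^{L/2}$, so $\lfloor i/L\rfloor<L/2$. This gives $P_i\ge1/2$ and excludes $i=J-1$. Thus $a_J=0$, the set $E_{\tau_J}$ is feasible, and (4) yields $c(F^\circ)\le2A$. ∎

### B.3 Refunding Idle Shells

For a time $p$, let $\mathcal I(p)$ be the set of idle $p$-moats, with one exception: if no $p$-moat is active, we omit the idle moat with the smallest identifier, if there is one. Then
$$|\mathcal I(p)|=\bar g(p)-\bar a(p),\tag{5}$$
and whenever $\mathcal I(p)\ne\emptyset$, some growing $p$-moat is not in $\mathcal I(p)$.

Let $p$ and $\tau$ lie in phase $i$, and let $S\in\mathcal I(p)$. We call
$$S_\tau=\{v\in S\mid d_i(v)\le\tau-\tau_i\}$$
a *core* of $S$. In particular, $S=S_p$ is a core. Every core is a union of $\tau_i$-moats and contains all active $\tau_i$-moats in $S$. The rest of $S$ is a union of inactive $\tau_i$-moats, so **every core is inactive** by (P2).

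Divide phase $i$ into $q$ half-open *slots* of length $\lambda=\Delta_i/q$. Each slot has a *probe time* $p$, and each $S\in\mathcal I(p)$ receives a refund $z_S\in\mathbb R_{\ge0}^E$.

- In sampling mode, $p$ is a uniformly random multiple of $1/2$ in the slot, and $z_S=\lambda\chi^{\delta(S)}$.
- In grid mode, $p$ is the last multiple of $1/2$ in the slot, and $z_S=\int_{\text{slot}}\chi^{\delta(S_\tau)}\,d\tau$.

For each slot, one MST call and one FFE call identify $\mathcal I(p)$. The refunds can then be computed locally at each edge. They do not affect the current run, so all slots can be processed independently.

Summing over the slots of phase $i$, let
$$z_i=\sum_{\text{slots}}\ \sum_{S\in\mathcal I(p)}z_S\qquad\text{and}\qquad Z_i=\sum_{\text{slots}}\lambda\,|\mathcal I(p)|.$$
The *refunded costs* $c'$ and the *budget* $B$ are
$$c'=c-\sum_{i<J}P_i(r_i-z_i),\qquad B=\sum_{i<J}P_i\Big(\int_{\tau_i}^{\tau_{i+1}}\bar g(\tau)\,d\tau-Z_i\Big).\tag{6}$$
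The vector $c-\sum_iP_ir_i$ is the average of $w_{\tau_j}$ over all cutoffs $j$. Hence $c'\ge0$.

The next lemma shows that the decrease of the LP value pays for the budget.

**Lemma 4 (Progress).** *There is a number $\Gamma\ge Y/2$, not depending on the random choices, such that*
$$\mathbb E[\mathrm{LP}(c')]\le\mathrm{LP}(c)-\Gamma\qquad\text{and}\qquad\mathbb E[B]\le\Big(1-\frac1t+\theta\Big)\Gamma+n.$$
*For every outcome, $\mathrm{LP}(c')\le4A$ and $c'(e)\le c(e)+2A$ for all $e\in E$.*

*Proof.* Let $x$ be an optimal LP solution for $c$. We use that $\bar a(\tau)\le(1-1/t)\,a(\tau)$, which holds because $a(\tau)\le t$.

*Sampling mode.* Put $\Gamma=\sum_iP_i\int_{\tau_i}^{\tau_{i+1}}a(\tau)\,d\tau$. Lemma 3 gives $\Gamma\ge Y/2$. Since moats change only at multiples of $1/2$,
$$\mathbb E[z_i(x)]=\int_{\tau_i}^{\tau_{i+1}}\sum_{S\in\mathcal I(\tau)}x(\delta(S))\,d\tau.$$
Subtracting this from (2) leaves at least the terms of the active moats, each of which is at least $1$. Thus $\mathbb E[c'(x)]\le c(x)-\Gamma$. By (5),
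$$\mathbb E[B]=\sum_iP_i\int_{\tau_i}^{\tau_{i+1}}\bar a(\tau)\,d\tau\le(1-1/t)\,\Gamma.$$

For every outcome, $z_i(e)\le2\Delta_ia_i$, so $c'(e)\le c(e)+2A$. By (3), also $z_i(F^\circ)\le2\Delta_ia_i$. Hence $\mathrm{LP}(c')\le c'(F^\circ)\le4A$.

*Grid mode.* Put $\Gamma=\sum_iP_i\sum_{\text{slots}}\lambda\,a(p)$. Again, $\Gamma\ge Y/2$. At any time $\tau$ in a slot, the $\tau$-moats refine the $p$-moats, and $S_\tau$ is the union of the growing $\tau$-moats in $S$. So $x(\delta(S_\tau))$ is at most the contribution of these moats to the integrand of (2). Each active $p$-moat contains an active $\tau$-moat, which lies outside all refunded sets. Thus $c'(x)\le c(x)-\Gamma$. The same comparison for single edges gives $z_i\le r_i$. Hence $c'\le c$, which implies the last two claims.

By (5), a slot that starts at time $s$ satisfies
$$\int_{\text{slot}}\bar g(\tau)\,d\tau-\lambda|\mathcal I(p)|\le\lambda\,\bar a(p)+\lambda\big(g(s)-g(p)\big).$$
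The differences $g(s)-g(p)$ sum to at most $a_i$ over phase $i$. Therefore $B\le(1-1/t)\Gamma+A/q$. Finally, $A/q\le n+2Y/q\le n+4\Gamma/q$. ∎

### B.4 Lifting a Solution

We first show that an idle moat with an uncrossed core forces the number of live components to drop.

**Lemma 5.** *Let $H\subseteq E$, and let $p$ lie in phase $i$. If $u\ge0$ members of $\mathcal I(p)$ have a core that no edge of $H$ leaves, then*
$$u\le\bar\kappa_i(H)-\bar\kappa_{i+1}(H).$$

*Proof.* Let $X$ be the union of the sets in $\mathcal I(p)$. A core that no edge of $H$ leaves is a union of components of $H\cup E_{\tau_i}$, at least one of which is live. So at least $u$ live components at level $i$ are contained in $X$.

Every live component at level $i+1$ contains an active $\tau_{i+1}$-moat. By (P1), this moat contains an active $p$-moat, which is disjoint from $X$ and in turn contains an active $\tau_i$-moat. Components at level $i$ refine those at level $i+1$. Hence at least $\kappa_{i+1}(H)$ live components at level $i$ are not contained in $X$. This settles the case $u=0$.

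If $u>0$, some growing $p$-moat is disjoint from $X$, so at least one live component at level $i$ is not contained in $X$. Thus $\kappa_i(H)\ge u+\max\{1,\kappa_{i+1}(H)\}$, which is the claim. ∎

**Lemma 6 (Lifting).** *For every choice of probe times and every feasible forest $F'$, we can compute a feasible forest $F=\mathrm{Lift}(F')$ with*
$$c(F)\le c'(F')+2B+2nq.$$
*This takes $L$ executions of Rebuild and $O(\log\Delta_{J-1})$ bookkeeping operations per slot, independently for all slots.*

*Proof.* *Trimming.* For each slot, call $S\in\mathcal I(p)$ *deficient* if $z_S(F')<2\lambda$. A deficient set has a core that at most one edge of $F'$ leaves. In sampling mode, this core is $S$ itself.

In grid mode, the function $\tau\mapsto|F'\cap\delta(S_\tau)|$ has average less than $2$ on the slot and is constant between consecutive integers. We find the core by repeatedly halving the slot and keeping a half with average less than $2$. Each halving step needs one sum over the nodes of $S$, so all deficient sets of a slot can be handled together.

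Select one such core for each deficient set. Obtain $H$ from $F'$ by deleting every edge that leaves a selected core.

The forest $H$ is feasible. To see this, perform the deletions one at a time. Suppose that $e$ is the only edge of the current feasible forest that leaves a selected core. This core is the disjoint union of entire trees and one side of $e$ in its tree. The core and the trees are inactive, so by (P2), both sides of $e$ are inactive.

*Bounding the deficit.* Write $\bar\kappa_i=\bar\kappa_i(H)$. The quantity $2\lambda-z_S(F')$ is at most $2\lambda$ if $S$ is deficient and at most $0$ otherwise. By Lemma 5, each slot of phase $i$ has at most $\bar\kappa_i-\bar\kappa_{i+1}$ deficient sets. Hence
$$2Z_i-z_i(F')\le2\Delta_i(\bar\kappa_i-\bar\kappa_{i+1}),$$
and the right side is nonnegative.

Now multiply by $P_i\in[0,1]$ and sum by parts. The phase length changes only at cutoffs $j<J$. There, $\Delta_j-\Delta_{j-1}=\Delta_{j-1}\le\tau_j/L$, because the preceding $L$ phases all have length $\Delta_{j-1}$. We obtain
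$$\sum_{i<J}P_i\big(2Z_i-z_i(F')\big)\le2\Delta_0\bar\kappa_0+2\sum_{i=1}^{J-1}(\Delta_i-\Delta_{i-1})\bar\kappa_i\le2nq+\frac2L\sum_{j\text{ cutoff}}\tau_j\bar\kappa_j.\tag{7}$$

*Choosing the cutoff.* Let $F$ be the cheapest of the forests $\mathrm{Rebuild}(H,j)$ over all cutoffs $j$. Average (4) over the cutoffs, and use $w_{\tau_j}(H)\le w_{\tau_j}(F')$ and then (6):
$$\begin{aligned}c(F)&\le c(F')-\sum_iP_ir_i(F')+2\sum_iP_i\int_{\tau_i}^{\tau_{i+1}}\bar g(\tau)\,d\tau-\frac2L\sum_{j\text{ cutoff}}\tau_j\bar\kappa_j\\&=c'(F')+2B+\sum_iP_i\big(2Z_i-z_i(F')\big)-\frac2L\sum_{j\text{ cutoff}}\tau_j\bar\kappa_j.\end{aligned}$$
The lemma now follows from (7). ∎

### B.5 Working with Approximate Distances

The following lemma is an integer version of the smoothing reduction of [RHM+23, Theorem 1.10]. The method is theirs. We include a proof because we need to allow zero costs and keep all values integral.

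**Lemma 7 (Smoothing).** *Let $w\colon E\to\{0,\dots,U\}$, let $\emptyset\ne X\subseteq V$, and let $1/\eta$ be a positive integer. Put $\sigma=\lceil\log_2(2nU)\rceil+1$, $w^{(0)}=w$, and $w^{(l+1)}=\lceil(1+\eta)w^{(l)}\rceil$. With $O(\sigma)$ aSSSP calls of accuracy $\eta/8$, we can compute integer costs $\hat w$ with $w\le\hat w\le w^{(\sigma)}$, together with the exact distances from $X$ under $\hat w$.*

*Proof.* Call a labeling $d\colon V\to\mathbb N_0$ *supported* if it vanishes on $X$ and every node can be reached from $X$ by a walk on which each edge $e$ increases the label by at least $w(e)$. Let $\xi_l=2^{\sigma-1-l}$. We construct supported labelings $d^{(l)}$ with
$$|d^{(l)}(u)-d^{(l)}(v)|\le\operatorname{dist}_{w^{(l)}}(u,v)+\xi_l\qquad\text{for all }u,v\in V.\tag{8}$$
One aSSSP call provides $d^{(0)}$. Given $d=d^{(l)}$ with $l<\sigma$, define
$$d^*(v)=\min_u\{d(u)+\operatorname{dist}_{w^{(l+1)}}(u,v)\}.$$
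This function is $1$-Lipschitz under $w^{(l+1)}$. So it suffices to find a supported labeling between $d^*$ and $d^*+\xi_l/2$.

Let $\pi$ be a path from $u$ to $v$ that attains $d^*(v)$. Then
$$d(u)+(1+\eta)w^{(l)}(\pi)\le d^*(v)\le d(v)\le d(u)+w^{(l)}(\pi)+\xi_l,$$
so $w^{(l)}(\pi)\le\xi_l/\eta$. By (8), any two labels on $\pi$ differ by at most $h=2\xi_l/\eta$.

Partition the real line into half-open intervals of length $2h$ in two ways, with offsets $0$ and $h$. In at least one of these partitions, all labels on $\pi$ lie in the same interval. For each partition, do the following.

1. Let $b(v)$ be the left end of the interval containing $d(v)$. Join a virtual source to every $v$ at cost $d(v)-b(v)<2h$.
2. Give an edge cost $w^{(l+1)}$ if the labels of its endpoints lie in the same interval, and cost $4h$ otherwise.
3. Run aSSSP, and add $b(v)$ to the distance returned for $v$.

All returned distances are below $4h$, so no root path changes intervals. The resulting values are therefore at least $d^*$. The additive error of aSSSP is at most $2h\eta/8=\xi_l/2$. So for a partition that does not split $\pi$, the value at $v$ is at most $d^*(v)+\xi_l/2$. Let $d^{(l+1)}$ be the pointwise minimum of $d$ and the two results. It lies in the required range and vanishes on $X$.

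We find a supporting walk to $v$ by induction on $d^{(l+1)}(v)$. The value $d^{(l+1)}(v)$ comes from a supporting walk for $d$, possibly followed by a path in one of the two aSSSP trees. The values along this walk are upper bounds on $d^{(l+1)}$, are exact at $v$, and increase by at least $w(e)$ on each edge $e$. If all of them are exact, we are done. Otherwise, let $u$ be the last node at which the value is not exact. Then $d^{(l+1)}(u)<d^{(l+1)}(v)$, and we replace the prefix up to $u$ by a supporting walk to $u$.

Finally, let $d=d^{(\sigma)}$ and $\hat w(uv)=\max\{w(uv),|d(u)-d(v)|\}$. Since $\xi_\sigma=1/2$, integrality and (8) give $\hat w\le w^{(\sigma)}$. The labeling $d$ is $1$-Lipschitz under $\hat w$, and a supporting walk to $v$ has $\hat w$-cost $d(v)$. So $d$ is the exact distance from $X$. ∎

At the start of each phase that has an active moat, we apply Lemma 7 to the residual costs $w$, with the active moats as sources. We add $\hat w-w$ both to the residual costs and to the costs of the run.

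Tight edges are unaffected, since $w^{(\sigma)}(e)=0$ whenever $w(e)=0$. In every earlier phase $i$, distances up to $\Delta_i$ are attained by paths that are tight by now. So the increase changes neither the earlier moats nor the consumed costs. The entire execution is therefore an exact run of the growth process for the final costs $\hat c$.

There are at most $N=J\sigma$ smoothing steps in a run. Each multiplies our upper bound on the cost of an edge by at most $1+\eta$ and adds at most $1$. With $\eta=1/\lceil2N/\beta\rceil$, we have $(1+\eta)^N\le1+\beta$, and hence
$$c(e)\le\hat c(e)\le(1+\beta)c(e)+2N\quad\text{for all }e,\qquad\mathrm{LP}(\hat c)\le(1+\beta)\mathrm{LP}(c)+2mN.\tag{9}$$

### B.6 Correctness and Complexity

*Proof of Theorem 3.* *Parameters.* Given an integer $\Lambda$, set
$$K=\lceil7\log_2(\Lambda nW)\rceil,\qquad U=3\cdot28^K\Lambda nW,\qquad L=2\lceil\log_2U\rceil+2.$$
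Define $N$ as in Appendix B.5, and put $\nu=2mN+nq$. The numbers $K$, $L$, and $N$ are polylogarithmic in $\Lambda nW$. For any constant $C\ge1$, we can thus choose $\Lambda=n^{O(1)}$ with $CK\nu\le\Lambda/n^2$. Then $U=n^{O(1)}$, $K,L=\Theta(\log n)$, and $N=\Theta(\log^3 n)$.

*All costs stay bounded.* Let $M_\rho=\max\{\|c_\rho\|_\infty,\mathrm{LP}(c_\rho),\Lambda\}$. We show by induction that $M_\rho\le28^\rho\Lambda nW$ for every outcome. This holds for $\rho=0$.

By (9), both $\|\hat c_\rho\|_\infty$ and $\mathrm{LP}(\hat c_\rho)$ are at most $3M_\rho\le U<2^{L/2}$. So the preceding lemmas apply to run $\rho$. Lemma 3 gives $A\le7M_\rho$, and Lemma 4 then gives $M_{\rho+1}\le28M_\rho$. In particular, all subroutine inputs are polynomially bounded.

*The LP value decreases geometrically.* Let $\phi_\rho=\mathbb E[\mathrm{LP}(c_\rho)]$ and $\hat\phi_\rho=\mathbb E[\mathrm{LP}(\hat c_\rho)]$. By (9), $\hat\phi_\rho\le(1+\beta)\phi_\rho+\nu$. Let $\Gamma_\rho$ and $B_\rho$ be the quantities of Lemma 4 for run $\rho$. Applying that lemma conditionally on $\hat c_\rho$ gives
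$$\phi_{\rho+1}\le\hat\phi_\rho-\mathbb E[\Gamma_\rho].\tag{10}$$
By Lemma 3, $\mathrm{LP}(\hat c_\rho)\le2nq+4Y\le2\nu+8\Gamma_\rho$. Since $\beta\le1/40$, it follows that
$$\phi_{\rho+1}\le\tfrac78\hat\phi_\rho+\tfrac\nu4\le0.9\,\phi_\rho+2\nu.$$
Thus $\phi_\rho\le0.9^\rho\phi_0+20\nu$, and $\phi_K=O(\nu)$ by the choice of $K$. Summing (10) yields
$$\sum_{\rho<K}\mathbb E[\Gamma_\rho]\le\phi_0+\beta\sum_{\rho<K}\phi_\rho+K\nu\le(1+10\beta)\phi_0+2K\nu.\tag{11}$$

*Cost of the output.* By Lemma 3, $F_K$ is feasible and $c_K(F_K)\le2nq+4\,\mathrm{LP}(\hat c_K)$. The latter has expectation $O(\nu)$. By Lemma 6, all forests $F_\rho$ are feasible. Rounding down changes the cost of a forest by less than $n$, so
$$c_\rho(F_\rho)\le\hat c_\rho(F_\rho)\le c_{\rho+1}(F_{\rho+1})+n+2B_\rho+2nq.$$
Sum over $\rho$, take expectations, and apply Lemma 4 and (11):
$$\mathbb E[c_0(F_0)]\le2\Big(1-\frac1t+\theta\Big)(1+10\beta)\,\phi_0+O(K\nu).$$
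The hidden constant is absolute. Dividing by $\Lambda$ proves the cost bound if $C$ is large enough.

*Complexity.* There are $(K+1)J=O(\log^3 n)$ phases in total. Each uses one MST call and one FFE call to find the active moats, and $O(\log n)$ aSSSP calls for Lemma 7. Each of its $q$ slots uses one MST call, one FFE call, and $O(\log n)$ bookkeeping operations, independently of the other slots. The $KL+1$ executions of Rebuild use $O(KLJ)=O(\log^4 n)$ calls. ∎

*Proof of Theorem 1.* For a parameter $0<\zeta\le1$, choose $\beta=\zeta/60$. In grid mode, let $q$ be the smallest power of two with $q\ge16/\zeta$. In both modes, Theorem 3 gives
$$\mathbb E[c(F_0)]\le(2-2/t+\zeta)\,\mathrm{LP}(c)+n^{-2}.\tag{12}$$

For (a) and (b), take $\zeta=\max\{\varepsilon,1/n\}$, in sampling mode and grid mode, respectively. A more accurate aSSSP subroutine than Theorem 3 requires is also a valid one. Since $2/t\ge2/n$ and $\mathrm{LP}(c)\ge1$, the right side of (12) is at most
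$$(2+\varepsilon)\,\mathrm{LP}(c)-n^{-2}.\tag{13}$$

For (c), use grid mode with $\zeta=1/(4n^2W)$. Then (12) gives $c(F_0)<(2-2/t)\mathrm{OPT}+1/t$. Both $t\,c(F_0)$ and $(2t-2)\mathrm{OPT}$ are integers, so $c(F_0)\le(2-2/t)\mathrm{OPT}$. ∎

## C Distributed Algorithm

In Congest, the nodes of $G$ exchange $O(\log n)$ bits per edge and round. Here and in Appendices D and E, we keep the assumptions of Theorem 1.

We use the following deterministic bounds from [CML24, Appendix C], which build on [RGH+22] and allow $O(1)$ virtual nodes. An aSSSP call with accuracy $\eta$ takes $\tilde O(\eta^{-2}T^*)$ rounds. MST, RPS, and Partwise Aggregation take $\tilde O(T^*)$ rounds. FFE takes $\tilde O(T^*+k)$ rounds for SF with input components, and $\tilde O(T^*)$ rounds for PPC and FPC.

**Corollary 1.** *For $0<\varepsilon\le1$, proper CFPs have a deterministic $(2+\varepsilon)$-approximation in $\tilde O(\varepsilon^{-2}T^*+\varepsilon^{-1}\mathrm{FFE})$ Congest rounds. Expected ratio $2+\varepsilon$ is achievable in $\tilde O(\varepsilon^{-2}T^*+\mathrm{FFE})$ rounds.*

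*Proof.* The endpoints of each edge maintain its costs. A bookkeeping operation is an exchange between neighbors or a Partwise Aggregation. In sampling mode, a leader broadcasts the $O(\log^3 n)$ probe times. Now apply Theorem 1(a) and (b). ∎

By [RHM+23, Corollary 1.9], exact single-source distances and a shortest-path tree in a directed graph with polynomially bounded nonnegative integer costs can be computed with high probability in $\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5})$ rounds.

**Corollary 2.** *For proper CFPs without virtual nodes, a feasible forest of expected cost at most $2\,\mathrm{OPT}$ can be computed in $\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5}+\mathrm{FFE})$ Congest rounds.*

*Proof.* We simulate a source set or a virtual source with a second, zero-cost copy of $G$ that contains the single source. Arcs from the copies to the original nodes represent the source edges. Each node simulates its own copy, and the hop diameter remains $O(D)$.

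Apply Theorem 1(a) with $\varepsilon=0$, making the total failure probability of the distance computations at most $1/(n^3W)$. If the algorithm does not return a feasible forest within its time bound, which MST and FFE can check, return a spanning tree. Every forest costs at most $nW$, so failures add at most $n^{-2}$ to the expected cost. This is covered by (13). ∎

## D Parallel Algorithm

In the PRAM model, we measure work and depth. An NC algorithm is deterministic and has polynomial work and polylogarithmic depth.

**Corollary 3.** *For $0<\varepsilon\le1$, SF, PPC, and FPC have deterministic $(2+\varepsilon)$-approximations with $\tilde O(\varepsilon^{-2}m)$ work and $\tilde O(\varepsilon^{-2})$ depth. Every proper CFP with polynomially bounded costs whose forest function can be evaluated in NC has a $(2-2/t)$-approximation in NC.*

*Proof.* By [RGH+22] and [CML24, Appendix D], aSSSP with accuracy $\eta$ runs within $\tilde O(\eta^{-2}m)$ work and $\tilde O(\eta^{-2})$ depth. MST, RPS, and FFE for the three problems take $\tilde O(m)$ work and $\tilde O(1)$ depth. So does a bookkeeping operation, by sorting. Theorem 1(b) gives the first claim.

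Exact shortest-path forests can be computed in NC by repeated min-plus squaring, breaking ties by the number of hops. The second claim thus follows from Theorem 1(c). ∎

## E Multi-Pass Streaming Algorithm

In this model, the edges arrive as a stream, and we measure passes and space.

**Corollary 4.** *For $0<\varepsilon\le1$, SF, PPC, and FPC have $(2+\varepsilon)$-approximations using $\tilde O(\varepsilon^{-2})$ passes and $\tilde O(n)$ space.*

*Proof.* An aSSSP call with accuracy $\eta$ takes $\tilde O(\eta^{-2})$ passes and $\tilde O(n)$ space [BFKL21], and MST takes one pass. We keep forests and node inputs in memory, so RPS, FFE, and the trimming step of Lemma 6 need no passes. To apply Theorem 1(b), it remains to recover the modified costs of an edge when it arrives.

For each run, we store the labels $d_i$ of all phases and a minimum spanning forest of the tight edges, weighted by the times at which they became tight. This forest determines the moats at all times. They form a laminar family of fewer than $2n$ sets, and we store the value of $f$ for each one that has been evaluated. This takes $\tilde O(n)$ space in total, independently of $q$.

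From these data and the input cost of an edge, we can replay its increases in Lemma 7, its reductions in (1), and its refunds in (6). ∎

## F Lower Bound for Forest-Function Evaluation

*Proof of Theorem 2.* If $11(R+1)>n/4$, the claimed ratio is below $1$. So assume $11(R+1)\le n/4$, which implies $n\ge44$.

Take the complete graph with unit costs, and let the input components be the pairs of a uniformly random perfect matching. Then $\mathrm{OPT}=n/2$, and a set is inactive exactly if it is a union of pairs. By averaging, it suffices to bound the expected cost of a deterministic algorithm on this distribution.

Append one FFE call on the components of the output, and view all calls as a sequence of at most $Q=(R+1)n$ queries to single sets. Maintain the common refinement $\Pi$ of the partitions $\{S,V\setminus S\}$ over all sets $S$ reported inactive, starting from $\Pi=\{V\}$. Every class of $\Pi$ is a union of pairs. At the end, $\Pi$ has at least as many classes as the output has components.

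Call a query *informative* if it changes $\Pi$. An informative query has answer $0$. Any other query has answer $0$ exactly if its set is a union of current classes. So the positions of the informative queries determine the execution.

Fix an integer $h$ with $11(R+1)\le h\le n/4$. When $\Pi$ first has more than $h$ classes, at most $h$ queries have been informative. The number of partitions that can occur at this moment is therefore at most
$$\sum_{j\le h}\binom Qj\le(eQ/h)^h.$$

Fix one such partition. We may assume that its classes have even size. For even $y,y'\ge2$, we have $(y-1)!!\,(y'-1)!!\le(y+y'-3)!!$. Hence the probability that all classes are unions of pairs is
$$\frac{\prod_{X\in\Pi}(|X|-1)!!}{(n-1)!!}\le\frac{(n-2h-1)!!}{(n-1)!!}\le(2/n)^h.$$
By a union bound, the output has more than $h$ components with probability at most $(2e(R+1)/h)^h\le2^{-h}$.

The expected number of components is thus at most
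$$11(R+1)+\sum_{h\ge11}2^{-h}+n\,2^{-\lfloor n/4\rfloor}\le12(R+1).$$
So the expected cost is at least $n-12(R+1)=\big(2-24(R+1)/n\big)\mathrm{OPT}$. ∎

## G Further Related Work

*Primal-Dual and Local-Ratio Approaches.* Our growth process is the phase-based moat growing of [LP14, CML24] with a different schedule. Subtracting a cost vector, recursing, and repairing the returned solution is the local-ratio method of Bar-Yehuda and Even [BE85], which Bar-Yehuda [Bar00] applied to Steiner Forest. Rerunning moat growing on a modified instance and keeping the better solution also appears in work on Prize-Collecting Steiner Forest [AGH+24]. The observation that a minimal solution never crosses an inactive set exactly once underlies the analysis of [GW95] and is used explicitly in [GT25]. What we add are the refunds and the argument in Lemmas 5 and 6 that pays for idle growth by averaging over cutoffs.

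*Specific Network Design Problems.* For Steiner Tree, and hence FPC, a $2$-approximation in NC already follows from the classical spanning-tree heuristic. For SF, Könemann, Leonardi, and Schäfer [KLS05] obtain ratio $2$ with moat lifetimes fixed in advance by the distances between demand pairs. A general proper function comes with no such pairs. Ahmadi et al. [AGH+25] gave the first sequential ratio bounded away from $2$ for SF, and Gupta and Traub [GT25] improved it to $1.994$. These results are consistent with Theorem 2, because their algorithms know the demands.
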